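# Stochastic Gradient Processes with Ergodic Data: The Exact Trade-off between Learning Rate and Mixing

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stochastic gradient process minimizes an integral of target functions by following the gradient of one of them at a time, selected by an index process. Jin, Latz, Liu, and Schönlieb proved that it converges to the minimizer if the index process mixes exponentially fast on a compact space, every subsampled target function is strongly convex, and the learning rate varies slowly. We determine exactly when convergence survives without these conditions. For any mixing profile and any learning rate decreasing to zero, we give an integral test that is necessary and sufficient for convergence on all bounded problems with that profile. A learning rate works for every stationary ergodic index process if and only if a certain counting function is bounded. Every learning rate works if and only if the mixing profile is $o(1/\log T)$; otherwise, even a Robbins–Monro learning rate can fail. Under the original convexity assumption, we also prove matching upper and lower error bounds for every ergodic index process.

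## 1 Introduction

Many learning problems ask for the minimizer of an expected loss that can only be accessed through samples. Stochastic gradient descent (Robbins and Monro, 1951) uses one sample at a time and relies on a decreasing learning rate to average out the sampling error. When the samples come from a time series or a simulation, they are dependent, and the speed at which they decorrelate is rarely known.

We therefore ask how much mixing a given learning rate needs. We answer this question for the continuous-time version of the algorithm.

### 1.1 Problem setting and state of the art

Let $\pi$ be a probability measure on a measurable index set $S$. We consider
$$
\min_{\theta\in\mathbb R^K}\ \Phi(\theta):=\int_S f(\theta,y)\,\pi(\mathrm dy)
$$
and denote the minimizer by $\theta_*$. Given an index process $(V_u)$ with stationary law $\pi$, the *stochastic gradient process with decreasing learning rate* solves
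$$
\mathrm d\xi_t=-\nabla f(\xi_t,V_{\beta(t)})\,\mathrm dt,\qquad \xi_0=\theta_0,\qquad \beta(t):=\int_0^t\mu(s)\,\mathrm ds. \tag{1}
$$
Here $\mu$ is non-decreasing, and derivatives of $f$ are taken in $\theta$. In the *index time* $u=\beta(t)$, the learning rate is $\eta(u):=1/\mu(\beta^{-1}(u))$. We measure the error by
$$
\mathcal W(t):=\mathbb E[1\wedge|\xi_t-\theta_*|],
$$
the truncated Wasserstein distance between the law of $\xi_t$ and the Dirac measure at $\theta_*$. It vanishes in the limit exactly when $\xi_t\to\theta_*$ in probability.

Latz (2021) introduced this process for finite $S$. The main theorem of Jin et al. (2021, Section 4) allows for a Feller process on a compact space that couples exponentially fast. It assumes that all $f(\cdot,y)$ are $\kappa$-strongly convex with uniformly Lipschitz gradients, that $\mu(t)\to\infty$, and that $t\mu'(t)/\mu(t)\to0$. For large $t$, it gives
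$$
\mathcal W(t)\le C\Big[e^{-\kappa t/8}+\Big(1-\frac{\mu(t/2)}{\mu(t)}\Big)^{1/2}+\varrho\Big(\frac1{\mu(t/2)}\Big)\Big], \tag{2}
$$
where $\varrho(\varepsilon)\to0$ at an unspecified speed as $\varepsilon\to0$. Monmarché and Strickler (2023) later expanded the stationary measure for constant learning rates and Markovian switching.

More is known in discrete time. For rapidly mixing Markov data, there are central limit theorems (Borkar et al., 2021), high-probability bounds (Kar et al., 2026), and sharp Gaussian approximations (Zhang and Xie, 2026). For more general data, Laruelle and Pagès (2012), Kouritzin and Sadeghi (2015), and Liu et al. (2025) assume a speed in the law of large numbers that is matched to the learning rate. Ergodicity alone supplies such a condition when the learning rate is of order $1/n$.

Other results address particular kinds of dependence. Chandak et al. (2026) give upper bounds for additive long-memory noise at learning rates of order $1/n$. Lauand and Meyn (2022) treat quasi-periodic data, and Györfi and Walk (1996) treat linear regression with ergodic data and constant learning rate. The weak convergence method of Kushner and Yin (2003) needs little mixing, provided the iterates are known to be tight. As we shall see, it is the stability of the process that can fail.

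We are not aware of an earlier necessary and sufficient condition that links learning rate and mixing.

### 1.2 This work

Suppose that an atypical stretch of data of length $\ell$ is met at time $s$. It acts on (1) for about $\ell/\mu(s)$ units of time. If the subsampled functions are not convex, the error can grow exponentially during this period. The damage is then still visible at time $t$ when $\ell\gtrsim(1+t-s)\mu(s)$. The number of opportunities for such an event is measured by the *counting function*
$$
n_t(\ell):=\frac1\ell\int_0^t\mu(s)\,\mathbf 1\big[(1+t-s)\mu(s)\le\ell\big]\,\mathrm ds .
$$
For a mixing profile $a$, as defined in Section 2, we set
$$
N_t:=\sup_{\ell>0}n_t(\ell),\qquad \ell_t(x):=\inf\{\ell>0:n_t(\ell)>x\},\qquad I_t(a):=\int_0^\infty a(\ell_t(x))\,\mathrm dx,
$$
with $\inf\emptyset=\infty$ and $a(\infty)=0$. Our contributions are as follows.

- We prove that $\mathcal W(t)\to0$ for all bounded problems with mixing coefficients $O(a)$ **if and only if** $I_t(a)\to0$ (Theorem 9(a)).
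- We prove that $\mathcal W(t)\to0$ for all problems with a stationary ergodic index process **if and only if** $\sup_tN_t<\infty$ (Theorem 9(b)). This covers every $\mu$ allowed by Jin et al. and all $\eta(u)=(1+u)^{-\gamma}$ with $0<\gamma\le1$. It needs no Markov property, mixing, compactness, or convexity.
- We prove that all learning rates work for the profile $a$ **if and only if** $a(T)=o(1/\log T)$ (Theorem 9(c)).
- We replace (2) by an explicit bound. Under the convexity assumption of Jin et al., it holds for every ergodic index process and is sharp up to constants whenever $\mu'/\mu\to0$ (Theorem 10).

Theorem 9 uses a mild condition on $f$ at infinity, Assumption 5, which is not needed under the convexity assumption of Jin et al.

The condition $\sup_tN_t<\infty$ is a backward, finite-horizon relative of the condition of Jamison et al. (1965) for weighted strong laws. Our main tool is a maximal inequality. Its proof refines the covering arguments of Nagel and Stein (1984) and Bellow et al. (1990), and uses the transference idea of Calderón (1968).

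Section 2 introduces the index processes. Sections 3 and 4 treat constant and decreasing learning rates, respectively, and Section 5 concludes.

## 2 The index process: ergodicity and mixing profiles

We begin with our standing assumption on the data.

**Assumption 1.** The probability space $(\Omega,\mathcal F,\mathbb P)$ carries a jointly measurable ergodic flow $(\tau_u)_{u\in\mathbb R}$ of measure-preserving maps. Moreover, $V_u=V_0\circ\tau_u$ and $V_0\sim\pi$.

Every stationary ergodic càdlàg process on a Polish space can be realized in this way. For a random variable $h$, we write $h_u:=h\circ\tau_u$. We identify a function on $S$ with its composition with $V_0$. For $h\in L^p$, $1\le p<\infty$, and $m>0$, define
$$
M_mh:=\frac1m\int_{-m}^0h_u\,\mathrm du,\qquad B_mh:=\frac1m\int_0^m\!\!\int_{-v}^0h_u\,\mathrm du\,\mathrm dv,\qquad \sigma_p(h,m):=\frac1m\sup_{0\le T\le m}\Big\|\int_0^Th_u\,\mathrm du\Big\|_p .
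$$
The following classical decomposition takes the place of a Poisson equation.

**Lemma 1.** *Let $h\in L^p$ be centered. Almost surely, for almost every $u$,*
$$
h_u=(M_mh)_u+\frac{\mathrm d}{\mathrm du}(B_mh)_u .
$$
*We have $\|M_mh\|_p\le\sigma_p(h,m)$ and $\|B_mh\|_p\le m\sigma_p(h,m)$. Moreover, $m\sigma_p(h,m)$ is non-decreasing, and $\sigma_p(h,m)\to0$ as $m\to\infty$.*

*Proof.* Differentiate $(B_mh)_u=\int_{u-m}^u(1-\frac{u-w}m)h_w\,\mathrm dw$. The bounds follow from stationarity and Minkowski's inequality, and the monotonicity holds by definition. The limit follows from the mean ergodic theorem. ∎

The strong mixing coefficient $\alpha(T)$ is the supremum of $|\mathbb P(E\cap E')-\mathbb P(E)\mathbb P(E')|$ over $E\in\sigma(V_u:u\le0)$ and $E'\in\sigma(V_u:u\ge T)$. If $X$ and $X'$ are measurable with respect to these two $\sigma$-algebras, then (Ibragimov, 1962)
$$
|\mathrm{Cov}(X,X')|\le4\alpha(T)\|X\|_\infty\|X'\|_\infty. \tag{3}
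$$

**Definition.** A *profile* is a non-increasing function $a:(0,\infty)\to(0,1]$ that tends to zero and for which $\sqrt\ell\,a(\ell)$ is non-decreasing.

For $c,m\ge1$, a profile satisfies
$$
a(\ell/c)\le\sqrt c\,a(\ell),\qquad \frac1m\int_0^ma(v)\,\mathrm dv\le2a(m),\qquad \frac1m\le\frac{a(m)}{a(1)}. \tag{4}
$$
Every function $\psi:(0,\infty)\to(0,1]$ that tends to zero is dominated by the profile $a(\ell)=\sup_v\psi(v)\min(1,\sqrt{v/\ell})$. This profile is at most $\ell^{-1/4}+\sup_{v\ge\sqrt\ell}\psi(v)$, so it is $o(1/\log\ell)$ whenever $\psi$ is. Hence, by Theorem 9(c), nothing is lost by excluding rapidly decaying profiles.

### 2.1 Example 1: Short memory, long memory, and quasi-periodic data

For centered $h$, we have $\|\int_0^Th_u\,\mathrm du\|_2^2=2\int_0^T(T-u)\,\mathbb E\langle h,h_u\rangle\,\mathrm du$. Integrable covariances thus give $\sigma_2(h,m)=O(m^{-1/2})$. If $\mathbb E\langle h,h_u\rangle\sim cu^{-\gamma}$ with $c>0$ and $0<\gamma<1$, then $\sigma_2(h,m)\asymp m^{-\gamma/2}$. For an ergodic linear flow on a torus and a non-zero centered trigonometric polynomial $h$, we have $\sigma_2(h,m)\asymp1/m$.

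### 2.2 Example 2: A Markov process with rare long-lived states

All our counterexamples use the following process. Take probabilities $p_i\ge0$ and durations $d_i>0$, $i\in\mathbb N$, with
$$
\sum_ip_i\le\frac14,\qquad\sum_i\frac1{d_i}<\infty .
$$
Let $Y^i$ be independent stationary $\{0,1\}$-valued processes. The process $Y^i$ is resampled from $\mathrm{Bernoulli}(p_i)$ whenever a Poisson clock of rate $1/d_i$ rings. Then $V:=(Y^i)_i$ is a stationary reversible Markov jump process with bounded jump rates. It lives on the countable set of finitely supported $0$–$1$ sequences.

Let $E_i(u)$ be the event that clock $i$ rings in $(u-2d_i,u-d_i]$, that the last of these rings produces a $1$, and that the clock does not ring in $(u-d_i,u]$. On $E_i(u)$, we have $V\ne0$ throughout $[u-d_i,u]$.

**Lemma 2.** *We have $\alpha(T)\le2\sum_ip_ie^{-T/d_i}$, so $V$ is ergodic. Moreover, $\mathbb P(E_i(u))\ge p_i/5$. A family of such events is independent if, for each $i$, the times $u$ are at least $2d_i$ apart.*

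*Proof.* Run two copies with independent stationary initial values, using the same clocks and resampled values. They differ at time $T$ with probability at most $2\sum_ip_ie^{-T/d_i}$. By the Markov property, this probability bounds $\alpha(T)$. Next, $\mathbb P(E_i(u))=(1-e^{-1})e^{-1}p_i\ge p_i/5$. Independence holds because the events depend on disjoint parts of the marked Poisson processes. ∎

## 3 Stochastic gradient processes with constant learning rate

We now state our conditions on the target function. Put $L(y):=\sup_\theta\|\nabla^2f(\theta,y)\|$.

**Assumption 2.** The function $f$ is jointly measurable and $C^2$ in $\theta$, and $f(0,\cdot)$, $\nabla f(0,\cdot)$, and $L$ are $\pi$-integrable. The function $\Phi$ has a minimizer $\theta_*$, and $|\nabla\Phi(\theta)|\ge\kappa|\theta-\theta_*|$ for some $\kappa>0$ and all $\theta$.

The last condition holds for strongly convex $\Phi$, and also for some non-convex $\Phi$. The map $u\mapsto L(V_u)+|\nabla f(0,V_u)|$ is almost surely locally integrable. Hence, all differential equations below have unique global absolutely continuous solutions.

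We write $g(y):=\nabla f(\theta_*,y)$, which is centered, and $\sigma_p(m):=\sigma_p(g,m)$. We also write $H:=\nabla^2\Phi(\theta_*)$, and denote its smallest eigenvalue by $\lambda\ge\kappa$. In the proofs of the positive results, we translate so that $\theta_*=0$. Along any trajectory $X$, we then have
$$
\nabla f(X,V)=g(V)+QX,\qquad Q:=\int_0^1\nabla^2f(vX,V)\,\mathrm dv,\qquad\|Q\|\le L(V). \tag{5}
$$

The next assumption is the convexity and smoothness condition of Jin et al. We use it only for the $L^p$ bounds.

**Assumption 3.** There is a constant $L_0$ such that $\kappa\,\mathrm{Id}\preceq\nabla^2f(\theta,y)\preceq L_0\,\mathrm{Id}$ for all $\theta$ and $y$.

In index time, the process with constant learning rate $1/m$ solves
$$
m\,\mathrm dX_u=-\nabla f(X_u,V_u)\,\mathrm du. \tag{6}
$$

**Proposition 3.** *Let Assumptions 1–3 hold and let $g\in L^p$. For every $m>0$, equation (6) has a stationary solution $(\Theta^m_u)_{u\in\mathbb R}$ with*
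$$
\frac{\sigma_p(m)}{2+L_0}\le\|\Theta^m_0-\theta_*\|_p\le\Big(1+\frac{1+L_0}{\kappa}\Big)\sigma_p(m).
$$
*Every solution satisfies $|X_u-\Theta^m_u|\le e^{-\kappa u/m}|X_0-\Theta^m_0|$ for $u\ge0$.*

*Proof.* By strong convexity, any two solutions approach each other at rate $\kappa/m$. Let $B:=B_mg$. For real $n$, let $X^n$ be the solution with $X^n_{-n}=-B_{-n}/m$. By Lemma 1 and (5), $w:=X^n+B/m$ solves
$$
mw'=-Qw+QB/m-M_mg,\qquad w_{-n}=0 .
$$
Since $Q\succeq\kappa\,\mathrm{Id}$, variation of constants and Minkowski's inequality give $\|w_u\|_p\le(1+L_0)\sigma_p(m)/\kappa$ for $u\ge-n$. So $X^n_u$ satisfies the asserted upper bound.

By contraction, $\|X^{n'}_0-X^n_0\|_p\le Ce^{-\kappa n/m}$ for $n'\ge n\ge0$. Let $\Theta^m$ be the solution whose value at time $0$ is the $L^p$-limit of $X^n_0$. Passing to the limit in $X^n_u=X^{n+u}_0\circ\tau_u$ shows that $\Theta^m_u=\Theta^m_0\circ\tau_u$ almost surely.

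Finally, $\int_0^Tg_u\,\mathrm du=m(\Theta^m_0-\Theta^m_T)-\int_0^TQ_u\Theta^m_u\,\mathrm du$. Taking $L^p$-norms for $T\le m$ gives the lower bound. ∎

## 4 Stochastic gradient processes with decreasing learning rate

We return to (1), with no smoothness or growth condition on $\mu$.

**Assumption 4.** The function $\mu:[0,\infty)\to(0,\infty)$ is non-decreasing and tends to infinity.

Without convexity, we need to average the gradient uniformly over an unbounded parameter space. The next assumption makes this possible.

**Assumption 5.** The set of functions $\{\nabla f(\cdot,y)/(1+|\cdot|):y\in S\}$ is separable in the supremum norm.

This holds if $S$ is countable. It also holds if $\nabla f(c\theta,y)/c$ converges as $c\to\infty$ for all $\theta$ and $y$, as is assumed by Liu et al. (2025). Indeed, the Lipschitz bound makes the convergence uniform on the unit sphere. The functions then extend continuously to the radial compactification of $\mathbb R^K$, which is a compact metric space. Least squares and logistic losses are examples.

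A *problem* is a triple $(V,f,\theta_0)$ that satisfies Assumptions 1, 2, and 5. It is *bounded* if $L$ and $g$ are bounded. Assumption 4 is in force throughout this section.

### 4.1 The counting function and a maximal inequality

For $u=\beta(s)\in[0,\beta(t)]$, set
$$
\rho_t(u):=(1+t-s)\mu(s),\qquad A_t(\ell):=\{u\in[0,\beta(t)]:\rho_t(u)\le\ell\},\qquad m_t:=\inf\rho_t .
$$
Then $n_t(\ell)=|A_t(\ell)|/\ell$, where $|\cdot|$ denotes Lebesgue measure.

**Lemma 4.**

1. *For $0\le v\le u\le\beta(t)$, we have $\rho_t(v)\le\rho_t(u)+u-v$.*
2. *We have $m_t\to\infty$ and $\ell_t(x)\ge m_t$. Moreover, $\ell_t(x)=\infty$ for $x\ge N_t$.*
3. *We have $n_t(\ell)\le\min\{\log(1+t),\log^+(\ell/\mu(0))\}$ and $N_t\le1+2\log(m_t/\mu(0))$.*
4. *If $\mu(2s)\le D\mu(s)$ for all $s$, or if $u\eta(u)\le D$ for all $u$, then $\sup_tN_t\le D+1$.*

*Proof.* 1. We have $\rho_t(v)=(1+\int_v^{\beta(t)}\eta)/\eta(v)$. Split the integral at $u$ and use that $\eta$ is non-increasing.

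2. We have $m_t\ge\min\{\mu(t/2),t\mu(0)/2\}$. The other claims follow from the definitions.

3. Put $x=1+t-s$. The integrand in the definition of $n_t(\ell)$ is at most $(\ell/x)\mathbf 1[x\le\ell/\mu(0)]$. This gives the first bound.

For the second, let $M>m_t$ and choose $s_0$ with $(1+t-s_0)\mu(s_0)\le M$. The interval $[s_0,t]$ contributes at most $\log(1+t-s_0)\le\log(M/\mu(0))$ to $n_t(\ell)$. On $[0,s_0]$ we have $\mu\le M$, so this interval contributes at most
$$
\frac1\ell\int_0^{\ell/\mu(0)}\min(M,\ell/x)\,\mathrm dx=1+\log\frac M{\mu(0)} .
$$
Now let $M\downarrow m_t$.

4. In the first case, $[0,t/2]$ contributes at most $1$. On $[t/2,t]$, the integrand is at most $D\mu(t/2)$ and vanishes unless $t-s\le\ell/\mu(t/2)$. In the second case, $A_t(\ell)\subset[0,D\ell]$. ∎

The learning rates of Jin et al. satisfy the first condition in part 4, since $t\mu'(t)/\mu(t)$ is bounded. So does $\eta(u)=(1+u)^{-\gamma}$ for $0<\gamma<1$. The case $\gamma=1$ satisfies the second condition.

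We need to control averages over all intervals that end at $t$. For an integrable $h\ge0$, define
$$
h^*_t:=\sup_{0\le s\le t}\frac1{1+t-s}\int_s^th_{\beta(r)}\,\mathrm dr .
$$

**Proposition 5 (Maximal inequality).** *Let $c>0$, $\Delta(m):=\mathbb E(M_mh-c)^+$, and $\Delta(\infty):=0$. Then*
$$
\mathbb P(h^*_t>8c)\le\frac1{2c}\Big[3\Delta(m_t)+5\int_0^\infty\Delta\big(\ell_t(x)/5\big)\,\mathrm dx\Big].
$$

*Proof.* Fix $t$. Write $U:=\beta(t)$, $\rho:=\rho_t$, and $\ell^*:=U+(1+t)\mu(t)$.

*Step 1: removing the weights.* We claim that on $\{h_t^*>8c\}$ there are $u\in[0,U]$ and $\ell\in[\rho(u),\ell^*]$ with
$$
\int_u^{u+\ell}h_v\,\mathrm dv>4c\ell. \tag{7}
$$
Suppose not. Taking $\ell=y+\rho(u)$ and using $h\ge0$, we get $\int_u^{u+y}(h_v-4c)\,\mathrm dv\le4c\rho(u)$ for all $u,y\in[0,U]$. Let $u=\beta(s)$. As $\eta$ is positive and non-increasing, the second mean value theorem gives
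$$
\int_s^t(h_{\beta(r)}-4c)\,\mathrm dr=\int_u^U(h_v-4c)\eta(v)\,\mathrm dv\le4c\rho(u)\eta(u)=4c(1+t-s).
$$
Hence $h^*_t\le8c$, which proves the claim.

*Step 2: covering.* Fix $\omega$ and $T>0$, and let $G:=\{w\in[0,T]:h^*_t(\tau_w\omega)>8c\}$. For each $w\in G$, (7) provides an interval $J_w=[w+u,w+u+\ell]$ on which the average of $v\mapsto h_v(\omega)$ exceeds $4c$. These intervals lie in $[0,T+2\ell^*]$ and have lengths in $[m_t,\ell^*]$.

By the Vitali covering lemma, there is a disjoint subfamily $J^i=[v_i,v_i+l_i]$ such that every $J_w$ meets some $J^i$ with $|J_w|\le2l_i$. For such a pair, $\rho(u)\le2l_i$ and $w+u\in[v_i-2l_i,v_i+l_i]$. Thus $v:=v_i-2l_i-w$ lies in $[u-3l_i,u]$. By Lemma 4(1), $v\in A_t(5l_i)\cup[-3l_i,0]$. Since $i$ and $v$ determine $w$,
$$
|G|\le\sum_il_i\big(3+5n_t(5l_i)\big).
$$
Let $O(m)$ be the union of those $J^i$ with $l_i\ge m$. If $n_t(5l_i)>x$, then $l_i\ge\ell_t(x)/5$. Therefore
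$$
|G|\le3|O(m_t)|+5\int_0^\infty|O(\ell_t(x)/5)|\,\mathrm dx. \tag{8}
$$

*Step 3: long intervals are rare.* The set $O(m)$ is empty for $m>\ell^*$. For $m\le\ell^*$, let $O':=O(m)+[0,m]$, so that $|O'|\le2|O(m)|$. By Fubini's theorem,
$$
\int_{O'}(M_mh)_v\,\mathrm dv\ge\int_{O(m)}h_v\,\mathrm dv\ge4c|O(m)| .
$$
Subtracting $c|O'|$, we obtain
$$
2c|O(m)|\le\int_0^{T+3\ell^*}\big((M_mh)_v-c\big)^+\,\mathrm dv .
$$
Insert this into (8) and take expectations. By stationarity, $\mathbb E|G|=T\,\mathbb P(h^*_t>8c)$. Dividing by $T$ and letting $T\to\infty$ completes the proof. ∎

### 4.2 Convergence to the minimizer

We treat two settings at once.

- **(E)** $\sup_tN_t<\infty$. Here, we call every integrable random variable *admissible*.
- **(M)** The problem is bounded, and $\alpha=O(a)$ for a profile $a$ with $I_t(a)\to0$. Here, a random variable is *admissible* if it is bounded and, up to null sets, measurable with respect to $\sigma(V_u:|u|\le T)$ for some $T$.

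In both settings, $\Lambda:=L+|g|$ is admissible, and $M_m$ preserves admissibility.

**Lemma 6.** *Assume (E) or (M), and let $h$ be admissible and real-valued.*

1. *If $h\ge0$ and $c>\mathbb Eh$, then $\mathbb P(h^*_t>8c)\to0$.*
2. *If $\mathbb Eh=0$, there are random variables $\varepsilon_t\to0$ in probability such that*
$$
\Big|\int_s^t\varphi_rh_{\beta(r)}\,\mathrm dr\Big|\le\varepsilon_t(1+t-s)
$$
*holds simultaneously for all $s\le t$ and all absolutely continuous $\varphi:[s,t]\to[-1,1]$ with $|\varphi'_r|\le\Lambda_{\beta(r)}$.*

*Proof.* 1. We apply Proposition 5. Under (E), the mean ergodic theorem gives $\Delta(m)\to0$. By Lemma 4(2), the bracket in Proposition 5 is at most $(3+5N_t)\sup_{m\ge m_t/5}\Delta(m)$, which tends to zero.

Under (M), (3) and (4) give $\mathrm{Var}(M_mh)\le Ca(m)$ for $m\ge1$. Since $(x-d)^+\le x^2/(4d)$ for $d>0$, we get $\Delta(m)\le Ca(m)$. For large $t$, the bracket is thus at most $C(a(m_t)+I_t(a))$, which tends to zero.

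2. Given $\gamma>0$, choose a bounded, centered, admissible $h^0$ with $\|h-h^0\|_1<\gamma/2$. Then choose $m$ with $\|M_mh^0\|_1<\gamma/2$. By Lemma 1, $h_u=D_u+\mathrm dB_u/\mathrm du$, where $D:=h-h^0+M_mh^0$ is admissible, $\|D\|_1<\gamma$, and $B:=B_mh^0$ is bounded. Stieltjes integration by parts gives
$$
\Big|\int_s^t\frac{\varphi_r}{\mu(r)}\,\mathrm dB_{\beta(r)}\Big|\le\|B\|_\infty\Big(\frac3{\mu(s)}+\int_s^t\frac{\Lambda_{\beta(r)}}{\mu(r)}\,\mathrm dr\Big).
$$
So the required inequality holds with $|D|^*_t+\|B\|_\infty(3/m_t+Z_t)$ in place of $\varepsilon_t$, where
$$
Z_t:=\sup_{s\le t}\frac1{1+t-s}\int_s^t\frac{\Lambda_{\beta(r)}}{\mu(r)}\,\mathrm dr\le\frac{\int_0^{s_0}\Lambda_{\beta(r)}\,\mathrm dr}{\mu(0)(1+t-s_0)}+\frac{\Lambda^*_t}{\mu(s_0)}\qquad(s_0\le t).
$$
Letting first $t\to\infty$ and then $s_0\to\infty$, part 1 shows that $Z_t\to0$ in probability. It also shows that $\mathbb P(|D|^*_t>8\gamma)\to0$. We take $\varepsilon_t$ to be the infimum of these bounds over $\gamma=1,\frac12,\frac13,\dots$ ∎

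We apply this lemma to a logarithmic Lyapunov function, which allows the process to make large excursions.

**Proposition 7.** *For every problem that satisfies (E) or (M), we have $\mathcal W(t)\to0$. Moreover, for all $\delta,\gamma>0$, there is a constant $C$ such that, with probability tending to one as $t\to\infty$,*
$$
\int_s^t\mathbf 1[|\xi_r-\theta_*|>\delta]\,\mathrm dr\le C+\gamma(1+t-s)\qquad\text{for all }s\le t. \tag{9}
$$

*Proof.* Let $\bar L:=\mathbb EL$ and $W:=\Phi-\Phi(0)$. Since $\nabla\Phi$ is $\bar L$-Lipschitz,
$$
\frac{\kappa^2|\theta|^2}{2\bar L}\le\frac{|\nabla\Phi(\theta)|^2}{2\bar L}\le W(\theta)\le\frac{\bar L|\theta|^2}2 .
$$
Put $\Psi:=\log(\delta^2+W)$ and $c_0:=\kappa^2/(1+\bar L/2)$. Then
$$
|\nabla\Psi|\le\frac{C_\delta}{1+|\theta|},\qquad\|\nabla^2\Psi\|\le\frac{C_\delta}{(1+|\theta|)^2},\qquad\langle\nabla\Psi,\nabla\Phi\rangle\ge c_0\mathbf 1[|\theta|>\delta].
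$$
By the chain rule, for all $s\le t$,
$$
\Psi(\xi_t)-\Psi(\xi_s)\le-c_0\int_s^t\mathbf 1[|\xi_r|>\delta]\,\mathrm dr+\varepsilon_t(1+t-s), \tag{10}
$$
where
$$
\varepsilon_t:=\sup_{s\le t}\frac1{1+t-s}\Big|\int_s^t\big\langle\nabla\Psi(\xi_r),\nabla f(\xi_r,V_{\beta(r)})-\nabla\Phi(\xi_r)\big\rangle\,\mathrm dr\Big|.
$$

*Step 1: $\varepsilon_t\to0$ in probability.* Let $F_y:=(\nabla f(\cdot,y)-\nabla\Phi)/(1+|\cdot|)$. These functions form a separable set, and $\|F_y\|_\infty\le\Lambda(y)+\bar L$. Choose a dense sequence $F_{y_1},F_{y_2},\dots$ Assign each $y$ to the nearest of its first $k$ members, breaking ties by the smallest index. This gives a measurable partition $S_1,\dots,S_k$. Let $\chi(y)$ be the distance from $F_y$ to that member.

Given $\nu>0$, dominated convergence yields $\mathbb E\chi<\nu$ for large $k$. Since $\int F_y\,\pi(\mathrm dy)=0$,
$$
\Big\|F_y-\sum_{j\le k}\big(\mathbf 1_{S_j}(y)-\pi(S_j)\big)F_{y_j}\Big\|_\infty\le\chi(y)+\nu .
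$$
The functions $\phi_j:=\langle\nabla\Psi,\nabla f(\cdot,y_j)-\nabla\Phi\rangle$ are bounded, and $|\nabla\phi_j|\le C/(1+|\theta|)$. As $|\xi'_r|\le\Lambda_{\beta(r)}(1+|\xi_r|)$, a constant multiple of $\phi_j(\xi_r)$ is a valid $\varphi_r$ in Lemma 6(2). Applying that lemma with $h=\mathbf 1_{S_j}-\pi(S_j)$ gives
$$
\varepsilon_t\le o_{\mathbb P}(1)+C_\delta(\chi+\nu)^*_t .
$$
The function $\chi+\nu$ is admissible, so $\mathbb P((\chi+\nu)^*_t>16\nu)\to0$ by Lemma 6(1). As $\nu$ is arbitrary, $\varepsilon_t\to0$ in probability.

*Step 2: conclusion.* We work on the event $\{\varepsilon_t\le c_0\min(\gamma,1/2)\}$. For $s\le t$, let $s'$ be the last time in $[0,s]$ with $|\xi_{s'}|\le\delta$, and let $s':=0$ if there is none. Inequality (10) on $[s',t]$ gives
$$
\Psi(\xi_t)+\frac{c_0}2(s-s')+c_0\int_s^t\mathbf 1[|\xi_r|>\delta]\,\mathrm dr\le\Psi(\xi_{s'})+\varepsilon_t(1+t-s). \tag{11}
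$$
We have $\Psi\ge\log\delta^2$ and $\Psi(\xi_{s'})\le\max\{\Psi(\theta_0),\log((1+\bar L/2)\delta^2)\}$. This proves (9).

Now take $s=t$ in (11). It shows that $t-s'$ is bounded, so $s'>0$ for large $t$. It then yields $W(\xi_t)\le e^{c_0/2}(1+\bar L/2)\delta^2$. Hence $|\xi_t|\le C'\delta$ with probability tending to one, where $C'$ does not depend on $\delta$. ∎

The argument is pathwise, so $\theta_0$ may be random. Convergence therefore also holds for a Markov index process started at any point from which its law tends to $\pi$ in total variation. To see this, couple it with the stationary process from a large fixed time onwards, and solve (1) backwards from that time.

### 4.3 Necessary and sufficient conditions

We now show that the conditions on $\mu$ in (E) and (M) cannot be weakened. Take $V$ from Section 2.2, $K=1$, $\theta_0=0$, and
$$
f(\theta,0):=\tfrac12\theta^2,\qquad f(\theta,y):=-\tfrac12(\theta+1)^2\quad(y\ne0). \tag{12}
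$$
With $q:=\mathbb P(V_0\ne0)\le1/4$, we have $\Phi'(\theta)=(1-2q)\theta-q$. So this is a bounded problem, $\Phi$ is strongly convex, and $0\le\theta_*\le1/2$. The process $\xi$ stays non-negative and always satisfies $\xi'\ge-\xi$. While $V\neq0$, it satisfies $\xi'=\xi+1$.

**Proposition 8.** *Let $a$ be a profile with $I:=\limsup_{t\to\infty}I_t(a)\in(0,\infty]$. Then the parameters $p_i,d_i$ can be chosen such that $\alpha=O(a)$ and*
$$
\limsup_{t\to\infty}\mathcal W(t)\ge1-e^{-I/240}.
$$

*Proof.* *Step 1: the effect of one long visit.* Suppose that $u\in A_t(\ell)$, that $u\ge3\ell$, and that $V\ne0$ on $[u-3\ell,u]$. Write $u=\beta(s)$ and $x:=1+t-s\ge1$. In the time scale of (1), this visit lasts at least $3\ell/\mu(s)\ge3x$. Hence
$$
\xi_t\ge(e^{3x}-1)e^{-x}\ge e^2-1>\theta_*+1. \tag{13}
$$

*Step 2: the coordinates for one time $t$.* Let $t$ satisfy $I_t(a)>16a(m_t)$, and write $l_j:=\ell_t(2^j)$. There are finitely many integers $j\ge4$ with $l_j<\infty$, and there is at least one. For each of them, choose $l'_j\in[l_j,2l_j]$ with $n_t(l'_j)>2^j$, and introduce a coordinate with
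$$
d_j:=3l'_j,\qquad p_j:=a(l_j)-a(l_{j+1}).
$$
The set $A_t(l'_j)\cap[2d_j,\infty)$ has measure at least $(2^j/3-2)d_j$. A maximal $2d_j$-separated subset of it thus has at least $2^j/12-1/2\ge2^j/24$ points. If $E_j(u)$ occurs at one of these points, then (13) holds. Summation by parts gives
$$
\sum_{j\ge4}2^jp_j\ge\frac12\sum_{j\ge4}2^ja(l_j)\ge\frac12\int_{16}^\infty a(\ell_t(x))\,\mathrm dx\ge\frac{I_t(a)-16a(m_t)}2 .
$$
By Lemma 2, whatever further coordinates $V$ has,
$$
\mathcal W(t)\ge1-\exp\Big(-\frac1{120}\sum_{j\ge4}2^jp_j\Big)\ge1-\exp\Big(-\frac{I_t(a)-16a(m_t)}{240}\Big). \tag{14}
$$
Since $l_j\ge m_t$ and $d_j\le6l_j$, telescoping also gives
$$
\sum_{j:\,d_j\ge T}p_j\le\min\{a(m_t),a(T/6)\}\qquad(T>0). \tag{15}
$$

*Step 3: assembling the process.* We carry out Step 2 along a sequence $t_n\to\infty$ with $I_{t_n}(a)\to I$. Let $D_n$ be the largest duration in the $n$-th group of coordinates. We choose the sequence so sparse that
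$$
m_{t_n}\ge4^n,\qquad a(m_{t_1})\le\tfrac18,\qquad a(m_{t_{n+1}})\le\tfrac12a(D_n).
$$
As $D_n\ge m_{t_n}$, the values $a(m_{t_n})$ at least halve from one group to the next. So (15) gives $\sum_ip_i\le1/4$. By Lemma 4(3), the $j$-th duration in group $n$ is at least $\max\{4^n,\mu(0)e^{2^j}\}$. Thus $\sum_i1/d_i<\infty$.

Given $T$, let $n$ be the first group with $D_n\ge T$. By (15),
$$
\sum_{i:\,d_i\ge T}p_i\le a(T/6)+2a(m_{t_{n+1}})\le2a(T/6).
$$
Lemma 2 and (4) now yield
$$
\alpha(T)\le2\int_0^\infty e^{-v}\sum_{i:\,d_i\ge T/v}p_i\,\mathrm dv\le4a(T)\int_0^\infty e^{-v}\max(1,\sqrt{6v})\,\mathrm dv .
$$
Hence $\alpha=O(a)$. Applying (14) along $(t_n)$ completes the proof. ∎

We can now prove our main result.

**Theorem 9.** *Let $\mu$ satisfy Assumption 4 and let $a$ be a profile.*

**(a)** *We have $\mathcal W(t)\to0$ for every bounded problem with $\alpha=O(a)$ if and only if $I_t(a)\to0$.*

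**(b)** *We have $\mathcal W(t)\to0$ for every problem if and only if $\sup_tN_t<\infty$. Otherwise, there is a problem with $\limsup_t\mathcal W(t)=1$.*

**(c)** *The convergence in (a) holds for every $\mu$ that satisfies Assumption 4 if and only if $a(\ell)\log\ell\to0$. Otherwise, it fails for some $\mu$ whose learning rate satisfies the Robbins–Monro conditions $\int\eta=\infty$ and $\int\eta^2<\infty$.*

*All counterexamples are one-dimensional and quadratic, with a strongly convex $\Phi$ and a reversible Markov index process on a countable set.*

*Proof.* (a) This is Proposition 7 under (M), together with Proposition 8.

(b) Sufficiency is Proposition 7 under (E). Suppose that $\sup_tN_t=\infty$. Choose $t_n$ with $N_{t_n}>n^2$. By Lemma 4(3), $t_n\to\infty$. The numbers $l_n:=\ell_{t_n}(n^2)$ are finite, and
$$
\tilde a(\ell):=\sup_n\frac1n\min\big(1,\sqrt{l_n/\ell}\big)
$$
is a profile. It satisfies $I_{t_n}(\tilde a)\ge n^2\tilde a(l_n)\ge n$. So Proposition 8 applies with $I=\infty$.

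(c) By Lemma 4,
$$
I_t(a)\le N_t\,a(m_t)\le\big(1+2\log(m_t/\mu(0))\big)a(m_t).
$$
This tends to zero if $a(\ell)\log\ell\to0$.

Otherwise, there are $c>0$ and numbers $l_n$ with $a(l_n)\log l_n\ge c$, $l_1\ge16$, and $l_{n+1}\ge l_n^2$. Put $t_0:=0$, $t_n:=t_{n-1}+l_n^{1/4}-1$, and
$$
\mu(s):=\frac{l_n}{1+t_n-s}\qquad(t_{n-1}\le s<t_n).
$$
On this interval, $\mu$ increases from $l_n^{3/4}$ to $l_n$, so Assumption 4 holds. We have $\int\eta\,\mathrm du=\int\mathrm ds=\infty$ and $\int\eta^2\,\mathrm du=\int\mathrm ds/\mu(s)\le\sum_nl_n^{-1/2}<\infty$. Finally, $n_{t_n}(l_n)\ge\frac14\log l_n$. Hence $I_{t_n}(a)\ge c/4$, and convergence fails by (a). ∎

The learning rate in the last step decays like $e^{-u/l_n}$ during its $n$-th phase. Thus, repeated phases of exponential decay can destroy convergence.

**Remark.** Part (b) cannot be obtained from an almost sure stability theorem. Suppose that $u\eta(u)$ is unbounded, as it is for all learning rates of Jin et al. Choose $u_i$ with $\eta(u_i)\le2^{-i}$ and $u_i\eta(u_i)\ge2i\,4^i$. Use (12) with $p_i=2^{-i-2}$ and $d_i=i/\eta(u_i)$. With probability tending to one, one of the events $E_i(2kd_i)$, $1\le k\le4^i$, occurs. It lifts $\xi$ to at least $e^i-1$. Hence $\sup_t\xi_t=\infty$ almost surely, even if $\mathcal W(t)\to0$. This reflects the failure of moving ergodic averages found by Akcoglu and del Junco (1975).

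### 4.4 Rates of convergence

It remains to improve the bound (2). For $b>0$, define
$$
R_{b,p}(t):=\sup_{0\le s\le t}e^{-b(t-s)}\sigma_p(\mu(s)).
$$
This tends to zero if $g\in L^p$. The upper bounds below compare $\xi$ with a linear filter of the noise. This device is well known; see, for instance, Chandak et al. (2026).

**Theorem 10.**

**(a)** *Consider a problem that satisfies (E) or (M), with $L,g\in L^2$. For $0<b<\lambda$,*
$$
|\xi_t-\theta_*|=O_{\mathbb P}\big(e^{-bt}+R_{b,2}(t)\big).
$$

**(b)** *Let Assumptions 1–4 hold, and let $g\in L^p$ with $1\le p<\infty$. For $0<b<\kappa$ and all $t$,*
$$
\|\xi_t-\theta_*\|_p\le e^{-\kappa t}|\theta_0-\theta_*|+CR_{b,p}(t).
$$

**(c)** *In the setting of (b), let $\|g\|_p>0$, and let $\mu$ be $C^1$ with $\mu'/\mu\to0$. Then, as $t\to\infty$,*
$$
\|\xi_t-\theta_*\|_p\sim\|\Theta^{\mu(t)}_0-\theta_*\|_p\asymp\sigma_p(\mu(t)).
$$

*Proof.* Let $z_t:=-\int_0^te^{-H(t-s)}g_{\beta(s)}\,\mathrm ds$. Split the integral into the pieces $[j,(j+1)\wedge t]$, and apply Lemma 1 with $m=\mu(j)$ on the $j$-th piece. There, the supremum and the variation of $e^{-H(t-s)}/\mu(s)$ are at most $Ce^{-\lambda(t-j)}/m$. Integration by parts bounds the $L^p$-norm of the piece by $Ce^{-\lambda(t-j)}\sigma_p(\mu(j))$. Summing over $j$ gives, for $b<\lambda$,
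$$
\|z_s\|_p\le CR_{b,p}(s)\le Ce^{b(t-s)}R_{b,p}(t)\qquad(s\le t). \tag{16}
$$
Let $Q_s$ be the matrix (5) along $\xi$. Let $P(t,s)$ solve $\partial_tP=-Q_tP$ with $P(s,s)=\mathrm{Id}$. Then
$$
\xi_t=z_t+P(t,0)\theta_0-\int_0^tP(t,s)(Q_s-H)z_s\,\mathrm ds. \tag{17}
$$

(a) Fix $b<b'<\lambda$. We claim that $\sup_{s\le t}e^{b'(t-s)}\|P(t,s)\|=O_{\mathbb P}(1)$. The result then follows from (17). Indeed, by (16) and the Cauchy–Schwarz inequality,
$$
\mathbb E\int_0^te^{-b'(t-s)}\big(L_{\beta(s)}+\|H\|\big)|z_s|\,\mathrm ds\le CR_{b,2}(t).
$$

To prove the claim, let $w$ be a unit vector and $w_r:=P(r,s)w/|P(r,s)w|$. Then $|w'_r|\le L_{\beta(r)}$ and
$$
\log|P(t,s)w|=-\int_s^t\langle w_r,Q_rw_r\rangle\,\mathrm dr .
$$
Write $Q_r=H+(Q^0_r-H)+(Q_r-Q^0_r)$, where $Q^0_r:=\nabla^2f(0,V_{\beta(r)})$. The first term contributes at most $-\lambda(t-s)$. By Lemma 6(2), applied to each matrix entry, the second contributes $o_{\mathbb P}(1)(1+t-s)$, uniformly in $s$ and $w$.

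For the third term, take $\delta,M>0$ and set
$$
k(y):=\sup_{|\theta|\le\delta}\|\nabla^2f(\theta,y)-\nabla^2f(0,y)\|+2(L(y)-M)^+ .
$$
Then $\|Q_r-Q^0_r\|\le k_{\beta(r)}+2M\,\mathbf 1[|\xi_r|>\delta]$. Choose $\delta$ and $M$ such that $8\,\mathbb Ek<(\lambda-b')/3$. Apply Lemma 6(1) to $k$, and use (9) with $2M\gamma=(\lambda-b')/3$. With probability tending to one, we obtain $\log\|P(t,s)\|\le C-b'(t-s)$ for all $s\le t$. This proves the claim.

(b) Here $\|P(t,s)\|\le e^{-\kappa(t-s)}$ and $\|Q_s-H\|\le L_0$. Insert (16) into (17).

(c) Fix $t$. Put $m:=\mu(t)$, $x_s:=\Theta^m_{\beta(s)}$, and $q_s:=m/\mu(s)$. Then $q_sx'_s=-\nabla f(x_s,V_{\beta(s)})$. Hence $D_s:=\xi_s-q_sx_s$ solves
$$
D'_s=-\tilde Q_sD_s-\big((q_s-1)\tilde Q_s+q'_s\big)x_s,
$$
where $\tilde Q_s$ is the average of $\nabla^2f(\cdot,V_{\beta(s)})$ over the segment from $x_s$ to $\xi_s$. Since $q_t=1$,
$$
\|\xi_t-x_t\|_p\le e^{-\kappa t}|\theta_0|+\|\Theta^m_0\|_p\Big[e^{-\kappa t}q_0+\int_0^te^{-\kappa(t-s)}\big(L_0(q_s-1)+|q'_s|\big)\,\mathrm ds\Big].
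$$
As $\mu'/\mu\to0$, we have $q_s+|q'_s|\le Ce^{\kappa(t-s)/2}$. Moreover, $q_s\to1$ and $q'_s\to0$ when $t\to\infty$ with $t-s$ fixed. So the bracket tends to zero by dominated convergence.

Finally, $m\sigma_p(m)$ is non-decreasing and eventually positive, since $\|g\|_p>0$. By Proposition 3, $\|\Theta^m_0\|_p\ge c/\mu(t)$ for large $t$. As $\mu$ grows subexponentially, the term $e^{-\kappa t}|\theta_0|$ is negligible as well. ∎

We end by returning to the setting of Jin et al. Their assumptions, together with their Lemma 1, imply those of the following corollary. The order $\mu(t)^{-1/2}$ agrees with the known order for Markov data in discrete time.

**Corollary 11.** *In the setting of Theorem 10(c), let $g$ be bounded. Let $V$ be a càdlàg Markov process on a Polish space with $\sup_y\|\mathbb P_y(V_u\in\cdot)-\pi\|_{\mathrm{TV}}\le Ce^{-\delta u}$ for some $\delta>0$. Whether $V$ starts from $\pi$ or from a point,*
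$$
\mathcal W(t)\asymp\sigma_1(\mu(t))=O\big(\mu(t)^{-1/2}\big).
$$
*If $\Gamma:=\lim_{T\to\infty}T^{-1}\mathrm{Cov}(\int_0^Tg_u\,\mathrm du)$ is non-zero, then $\mathcal W(t)\asymp\mu(t)^{-1/2}$.*

*Proof.* Strong convexity gives $|\xi_t|\le\max(|\theta_0|,\|g\|_\infty/\kappa)$, so $\mathcal W(t)\asymp\|\xi_t\|_1$. For the stationary start, the first claim follows from Theorem 10(c) and Section 2.1.

For a start at a point, couple the index process with the stationary one from index time $\beta(t/2)$ onwards. This shows that $\mathcal W(t)$ changes by at most $C(e^{-\kappa t/2}+e^{-\delta\beta(t/2)})=o(1/\mu(t))$, which is $o(\sigma_1(\mu(t)))$.

By exponential ergodicity, $g$ lies in the range of the $L^2(\pi)$-generator of $V$. For such functions, $T^{-1/2}\int_0^Tg_u\,\mathrm du$ converges in law to $\mathrm N(0,\Gamma)$ (Bhattacharya, 1982). If $\Gamma\ne0$, Fatou's lemma gives $\liminf_m\sqrt m\,\sigma_1(m)>0$. ∎

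## 5 Conclusions and outlook

We have characterized the pairs of learning rate and mixing profile that guarantee convergence of the stochastic gradient process. The usual polynomial learning rates need only ergodicity, whereas arbitrary decreasing learning rates need mixing faster than $1/\log T$. Under uniform strong convexity, no such restriction arises. For subexponential $\mu$, the error then has the exact order of the averaging error $\sigma_p(\mu(t))$.

Several questions remain open. Theorem 9 concerns classes of problems, and an individual problem may converge although the test fails. Part (a) assumes bounded $L$ and $g$; for unbounded data, the test should also involve their tails. We have not determined what is needed when the subsampled functions are convex but not strongly convex. Finally, we expect the same counting function to govern the discrete-time algorithm, but we have not proved this here.

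## References

- M. A. Akcoglu and A. del Junco. Convergence of averages of point transformations. *Proc. Amer. Math. Soc.* 49, 1975.
- A. Bellow, R. Jones, and J. Rosenblatt. Convergence for moving averages. *Ergodic Theory Dynam. Systems* 10, 1990.
- R. N. Bhattacharya. On the functional central limit theorem and the law of the iterated logarithm for Markov processes. *Z. Wahrsch. Verw. Gebiete* 60, 1982.
- V. Borkar, S. Chen, A. Devraj, I. Kontoyiannis, and S. Meyn. The ODE method for asymptotic statistics in stochastic approximation and reinforcement learning. arXiv:2110.14427, 2021.
- A. P. Calderón. Ergodic theory and translation-invariant operators. *Proc. Natl. Acad. Sci. USA* 59, 1968.
- S. Chandak, A. K. Yadav, A. Özgür, and N. Bambos. Heavy-tailed and long-range dependent noise in stochastic approximation: a finite-time analysis. arXiv:2603.19648, 2026.
- L. Györfi and H. Walk. On the averaged stochastic approximation for linear regression. *SIAM J. Control Optim.* 34, 1996.
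- I. A. Ibragimov. Some limit theorems for stationary processes. *Theory Probab. Appl.* 7, 1962.
- B. Jamison, S. Orey, and W. Pruitt. Convergence of weighted averages of independent random variables. *Z. Wahrsch. Verw. Gebiete* 4, 1965.
- K. Jin, J. Latz, C. Liu, and C.-B. Schönlieb. A continuous-time stochastic gradient descent method for continuous data. arXiv:2112.03754, 2021.
- A. Kar, S. Chandak, R. Singh, E. Moulines, S. Bhatnagar, and N. Bambos. High-probability bounds for SGD under the Polyak–Łojasiewicz condition with Markovian noise. arXiv:2603.14514, 2026.
- M. A. Kouritzin and S. Sadeghi. Convergence rates and decoupling in linear stochastic approximation algorithms. *SIAM J. Control Optim.* 53, 2015.
- H. J. Kushner and G. Yin. *Stochastic Approximation and Recursive Algorithms and Applications.* Springer, 2003.
- S. Laruelle and G. Pagès. Stochastic approximation with averaging innovation applied to finance. *Monte Carlo Methods Appl.* 18, 2012.
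- J. Latz. Analysis of stochastic gradient descent in continuous time. *Stat. Comput.* 31, 2021.
- C. K. Lauand and S. Meyn. Markovian foundations for quasi-stochastic approximation with applications to extremum seeking control. arXiv:2207.06371, 2022.
- S. D. Liu, S. Chen, and S. Zhang. The ODE method for stochastic approximation and reinforcement learning with Markovian noise. *J. Mach. Learn. Res.* 26, 2025.
- P. Monmarché and E. Strickler. Asymptotic expansion of the invariant measure for Markov-modulated ODEs at high frequency. arXiv:2309.16464, 2023.
- A. Nagel and E. M. Stein. On certain maximal functions and approach regions. *Adv. Math.* 54, 1984.
- H. Robbins and S. Monro. A stochastic approximation method. *Ann. Math. Statist.* 22, 1951.
- Y. Zhang and Q. Xie. Steady-state convergence of stochastic approximation. arXiv:2609.14922, 2026.
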